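# Short Menus, Hard Equilibria: Accuracy Markets with Many Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

Providers that compete for users choose their classifiers for market share rather than accuracy. Einav and Rosenfeld (2025) showed that with two providers, threshold classifiers and a monotone likelihood ratio, one of two fixed thresholds is always a best response. We extend this theorem to any number $n$ of providers and any distribution: $n$ explicit thresholds suffice, and we describe all best responses and all equilibria. For a general model class, we show that every equilibrium contains a best response to all possible opponents, under every distribution, exactly when the VC dimension is at most one. We then let each provider train on its own sample. Finding a pure equilibrium of a threshold market becomes PPAD-complete, even when the providers' likelihood ratios are strictly increasing and nearly equal. When these ratios are exactly equal, one round of best responses finds one.

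## 1 Introduction

When users can move to whichever firm predicts well for them, the value of a classifier depends on its rivals. Einav and Rosenfeld (2025) call this an *accuracy market*. Their central theorem (Thm. 2 there) concerns two providers who set thresholds on a common score. If the likelihood ratio $\rho$ is strictly increasing, every best response is $\rho^{-1}(1/2)$ or $\rho^{-1}(2)$, up to boundary effects. For other distributions they give a candidate list that can be arbitrarily long (their Thm. 3), and they prove convergence in one round (their Prop. 3). Their analysis stops at two providers. They also leave open whether pure equilibria exist, and can be reached, when providers hold different data.

For the **learner**, we show that the short list needs neither two providers nor monotonicity. A provider can train $n$ cost-sensitive thresholds in advance, and one of them is optimal whatever the others do (Theorem 1). For $n=2$, this reduces every threshold market to a $2\times2$ game. We also determine exactly the model classes in which equilibria supply such a list (Theorem 2).

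For the **market**, the outcome depends on whether data is shared. With shared data, one round of best responses reaches equilibrium for every $n$. With private samples, each provider still has a short list and a pure equilibrium still exists, but finding one is PPAD-complete (Theorem 3). The dynamics can also cycle forever (Proposition 2).

## 2 Related work

The market model is due to Ben-Porat and Tennenholtz (2017; 2019), who obtain pure equilibria on a shared sample from a potential function. Jagadeesan et al. (2023) analyze many providers when all classifiers are allowed, so that the game splits across inputs. Deng et al. (2023) prove PLS-completeness for customer attraction games with arbitrary strategy sets.

Our shared-data proofs use ideas from congestion games. Fotakis (2010) proved that best responses converge in $n$ steps on extension-parallel networks. Fujishige et al. (2015) derived this from the exchange property of laminar convex functions (Murota, 2003). Lemma 1 is that property, applied through the tree structure of classes of VC dimension one (Ben-David, 2015). The exact, shared-data case of Proposition 1 should therefore be read as Fotakis's theorem transferred to accuracy markets.

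Private data makes payoffs player-specific. Such congestion games have pure equilibria for singleton and matroid strategies (Milchtaich, 1996; Ackermann et al., 2009). On general networks they need not (Milchtaich, 2006), and deciding existence is NP-complete (Ackermann and Skopalik, 2008). PPAD-completeness is known for splittable flows (Klimm and Warode, 2020) and for approximate pure equilibria of Lipschitz games (Goldberg and Katzman, 2023). The contribution of Theorem 3 is hardness for exact pure equilibria when strategies are thresholds on a line. We reduce from the Pure-Circuit problem of Deligkas et al. (2022).

## 3 Setup

Users have features $x\in\mathcal X$ and labels $y\in\{0,1\}$. Each of $n\ge2$ providers picks a classifier from a class $H$, giving a state $\mathbf h=(h_1,\dots,h_n)$. A user chooses uniformly among the providers that classify her correctly. Under a distribution $p$, the market share of provider $i$ is

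$$\mu_p(h_i\mid h_{-i})=\mathbb E_p\left[\frac{\mathbb 1\{h_i(x)=y\}}{1+\kappa_{-i}(x,y)}\right],\tag{1}$$

where $\kappa_{-i}(x,y)$ counts the other providers that are correct on $(x,y)$.

**Shared and private data.** With *shared data*, every provider maximizes $\mu_p$. With *private data*, provider $i$ maximizes $\mu_{p_i}$, where $p_i$ may be the empirical distribution of its own sample. Data is shared unless we say otherwise.

**Dynamics.** In a *round*, providers $1,\dots,n$ move in turn, each to a best response to the current state. An $\varepsilon$-best response is one that no other classifier improves on by more than $\varepsilon$. A *menu* is a set of classifiers that contains a best response to every $h_{-i}\in H^{n-1}$.

**Equilibrium.** A pure Nash equilibrium (PNE) is a state in which all providers best-respond. Write $\mathcal E(p)$ for the set of PNEs under shared data $p$. Let $\kappa_{\mathbf h}(x,y)$ count all correct providers, and let

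$$\Phi_p(\mathbf h)=\mathbb E_p\Big[\textstyle\sum_{k=1}^{\kappa_{\mathbf h}(x,y)}1/k\Big]$$

be the potential of Rosenthal (1973). It is symmetric in the providers. By (1), a unilateral move changes $\Phi_p$ and the mover's market share by the same amount.

## 4 Analysis

We begin with thresholds, pass to general classes, and end with private data. All proofs are in Appendix A.

### 4.1 Threshold markets with any number of providers

Let $\mathcal X=\mathbb R$ and $h_\tau(x)=\mathbb 1\{x>\tau\}$, with $\tau$ in a set $\Theta\subseteq[-\infty,\infty]$. For $j\in[n]$, define a cost-sensitive accuracy and its set of maximizers:

$$G_j(\tau)=\frac{p(y=1,\ x>\tau)}{j}+\frac{p(y=0,\ x\le\tau)}{n+1-j},\qquad T_j=\operatorname*{argmax}_{\tau\in\Theta}G_j(\tau).$$

We assume only that these maxima are attained. This holds for every finite sample, and whenever $x$ has no atoms and $\Theta$ is closed.

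**Theorem 1.** *For any $n$ and any $p$:*

1. *Any choice of $\theta_1\in T_1,\dots,\theta_n\in T_n$ is a menu.*
2. *A threshold is a best response to some opponents if and only if it lies in $T_1\cup\dots\cup T_n$.*
3. *A state is a PNE if and only if, for every $j$, its $j$-th smallest threshold lies in $T_j$.*

For $n=2$, the earlier list contains both endpoints, the opponent's threshold, and every upward crossing of $\rho$ through $1/2$ or $2$. Theorem 1 keeps only the global maximizers of $G_1$ and $G_2$. It also shows that the equilibrium is unique up to order unless some $G_j$ has tied maxima. If the $T_j$ are distinct singletons, each $\theta_j$ is the only best response to the other $n-1$, so the menu size $n$ is optimal.

Let $\rho(x)=p(y=1\mid x)/p(y=0\mid x)$. This is the likelihood ratio when classes are balanced, and a constant multiple of it otherwise. *Strict MLR* means that $\rho$ is strictly increasing.

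**Corollary 1.** *Let $\Theta=[a,b]$. Suppose that on $[a,b]$ the feature has a positive density and $\rho$ is continuous and strictly increasing. Then $T_j=\{\theta_j\}$, where*

$$\theta_j=\rho^{-1}\!\left(\frac{j}{n+1-j}\right).$$

*Here $\rho^{-1}(z)$ is read as $a$ if $z<\rho(a)$, and as $b$ if $z>\rho(b)$.*

The case $n=2$ recovers the theorem of Einav and Rosenfeld.

### 4.2 General model classes

In Theorem 1, the thresholds of an equilibrium remain sufficient far from equilibrium. The next result identifies all classes with this property.

**Theorem 2.** *For every $n\ge2$ and every class $H$, the following are equivalent:*

1. *$H$ has VC dimension at most one.*
2. *For every $p$ and every $\mathbf g\in\mathcal E(p)$, the set $\{g_1,\dots,g_n\}$ is a menu.*

*If these hold and $\mathcal E(p)\neq\emptyset$, a classifier is a best response to some opponents if and only if it appears in some PNE.*

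At VC dimension two there may be no finite menu at all. Take $n=2$, interval classifiers, $x$ uniform on $[0,1]$, and $y$ an independent fair coin. Market share then grows with the measure of disagreement, so the only best response to $[0,\tau]$ is its complement, up to null sets.

Theorem 2 rests on an exchange that works for all distributions at once. Write $\mathbf h[i\leftarrow g]$ for $\mathbf h$ with its $i$-th entry replaced by $g$.

**Lemma 1.** *Let $H$ have VC dimension at most one. Let $\mathbf h,\mathbf g\in H^n$ agree outside $I\subseteq[n]$, and let $i\in I$. There is $j\in I$ such that, for every $p$,*

$$\Phi_p(\mathbf h[i\leftarrow g_j])+\Phi_p(\mathbf g[j\leftarrow h_i])\ \ge\ \Phi_p(\mathbf h)+\Phi_p(\mathbf g).$$

The same exchange controls the dynamics.

**Proposition 1.** *Let $H$ have VC dimension at most one, and start from any state.*

1. *With shared data, let each provider $i$ in turn play an $\varepsilon_i$-best response. The final state has potential at least $\sup\Phi_p-\sum_i\varepsilon_i$, so no provider can gain more than $\sum_i\varepsilon_i$ there. In particular, $\mathcal E(p)=\operatorname{argmax}\Phi_p$, and one exact round reaches a PNE.*
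2. *With private data, suppose all the sets $\mathcal E(p_i)$ equal one nonempty set $\mathcal E$. Then one round ends in $\mathcal E$, and $\mathcal E$ is the set of PNEs.*

### 4.3 Threshold markets with private data

Two kinds of disagreement between providers are harmless.

**Corollary 2.** *In a threshold market, from any initial state:*

1. *Suppose all $p_i$ have the same strictly increasing $\rho$. Suppose also that they either all satisfy the hypotheses of Corollary 1, or have a common finite support with all thresholds allowed. Then one round reaches a PNE, however their marginals on $x$ differ.*
2. *Suppose each $p_i$ is the empirical distribution of $m$ independent draws from $p$. With probability at least $1-\delta$, after one round no provider can gain more than $8n\sqrt{\ln(2n/\delta)/(2m)}$ under $p$.*

Part 1 requires the ratios to be equal, and approximate equality is not enough. Let Threshold-PNE be the following problem: given $n$ finite samples, find a PNE of the private-data market in which all thresholds are allowed.

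**Theorem 3.** *Threshold-PNE always has a solution and is PPAD-complete. For every fixed $\gamma>0$, it remains PPAD-hard when the samples have a common support, every $\rho_i$ is strictly increasing on it, and $\rho_i\le(1+\gamma)\rho_l$ for all providers $i,l$.*

Hence no polynomial-time procedure, centralized or not, always reaches equilibrium unless every PPAD problem is solvable in polynomial time. For best-response dynamics the failure is unconditional.

**Proposition 2.** *For every $\gamma>0$, there is a market satisfying the restrictions of Theorem 3, and an initial state, from which rounds of best responses never reach a PNE.*

The obstacle in both proofs is that a moving threshold affects every point it passes, so the wires of a circuit cannot cross on a line. We overcome this with groups of providers that cancel the effect of passing thresholds at chosen points.

## 5 Discussion

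The two-threshold theorem owes its short list to VC dimension one. Monotonicity of $\rho$ only supplies the closed form. Fast convergence additionally depends on agreement between the providers' data.

Our hardness result concerns exact equilibria, worst-case samples and a growing number of providers. It is therefore consistent with the approximate guarantee of Corollary 2. We do not know whether, with private data, some sequence of best responses leads to a PNE from every state.

## Appendix A. Proofs

We start with the exchange lemma, on which the shared-data results depend.

### Lemma 1 (Exchange)

Treat $h_l$ and $g_l$, for $l\in I$, as $2|I|$ distinct tokens. Let $U$ be the set of all tokens except $h_i$. For each $x$, let $A_x\subseteq U$ consist of the tokens that disagree with $h_i$ at $x$.

Any two sets $A_x,A_{x'}$ are nested or disjoint. Otherwise, $h_i$ together with one token from each of $A_x\cap A_{x'}$, $A_x\setminus A_{x'}$ and $A_{x'}\setminus A_x$ would shatter $\{x,x'\}$. So the nonempty sets $A_x$, together with $U$ and its singletons, form a finite tree under inclusion. In this tree every non-singleton is partitioned by its children.

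Call a set *heavy* if it has more $g$-tokens than $h$-tokens. The root $U$ is heavy, and every heavy non-singleton has a heavy child. Descend through heavy sets to a singleton, which must be some $\{g_j\}$. This path visits every set of the tree that contains $g_j$. Hence, wherever $g_j(x)\ne h_i(x)$, more entries of $\mathbf g$ than of $\mathbf h$ predict the label $g_j(x)$. (Entries outside $I$ contribute equally to both counts.)

Now swap $h_i$ with $g_j$, and consider the contribution of a user $(x,y)$ to the sum of the two potentials.

- If $g_j(x)=h_i(x)$, it is unchanged.
- If only $g_j$ is correct, then $\kappa_{\mathbf g}\ge\kappa_{\mathbf h}+1$, and it changes by $\frac1{\kappa_{\mathbf h}+1}-\frac1{\kappa_{\mathbf g}}\ge0$.
- If only $h_i$ is correct, then $\kappa_{\mathbf h}\ge\kappa_{\mathbf g}+1$, and it changes by $\frac1{\kappa_{\mathbf g}+1}-\frac1{\kappa_{\mathbf h}}\ge0$.

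Taking expectations proves the lemma. ∎

### Proposition 1 (One round)

Let $\mathbf h^t$ be the state after provider $t$ moves, and fix any state $\mathbf g^0$. We build states $\mathbf g^t$ that agree with $\mathbf h^t$ in entries $1,\dots,t$.

Apply Lemma 1 to $\mathbf h^t$ and $\mathbf g^{t-1}$ with $I=\{t,\dots,n\}$ and $i=t$, obtaining $j\ge t$. Let $\mathbf g^t$ be $\mathbf g^{t-1}[j\leftarrow h^t_t]$ with entries $j$ and $t$ transposed. Then $\mathbf g^n=\mathbf h^n$, and for every distribution $q$,

$$\Phi_q(\mathbf g^t)-\Phi_q(\mathbf g^{t-1})\ \ge\ \mu_q(h^t_t\mid h^t_{-t})-\mu_q(g^{t-1}_j\mid h^t_{-t}).\tag{2}$$

For part 1, take $q=p$ and sum over $t$. This gives $\Phi_p(\mathbf h^n)\ge\Phi_p(\mathbf g^0)-\sum_t\varepsilon_t$, and $\mathbf g^0$ was arbitrary. A PNE is the outcome of an exact round in which nobody changes classifier, so it maximizes $\Phi_p$. Conversely, every maximizer is a PNE.

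For part 2, take $\mathbf g^0\in\mathcal E$ and use $q=p_t$ at step $t$. The right side of (2) is nonnegative and $\mathcal E=\operatorname{argmax}\Phi_{p_t}$, so $\mathbf g^t\in\mathcal E$ by induction. Thus every round ends in $\mathcal E$, and in particular every PNE lies in $\mathcal E$. Every state in $\mathcal E$ is a PNE, since provider $i$ best-responds there under $p_i$. ∎

### Theorem 2 (Menus and VC dimension)

Assume statement 1, and let $\mathbf g$ be a PNE. For any $\mathbf h$ and $i$, Lemma 1 with $I=[n]$ gives $j$ such that

$$\mu_p(g_j\mid h_{-i})-\mu_p(h_i\mid h_{-i})\ \ge\ \Phi_p(\mathbf g)-\Phi_p(\mathbf g[j\leftarrow h_i])\ \ge\ 0.$$

Since $h_i$ is arbitrary, the best of $g_1,\dots,g_n$ is a best response to $h_{-i}$. This is statement 2.

If $h_i$ is itself a best response, both inequalities are equalities. By Proposition 1, $\mathbf g[j\leftarrow h_i]$ is then a PNE containing $h_i$. Conversely, every entry of a PNE is a best response to the other entries. This proves the last assertion.

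Now suppose $H$ shatters $\{x,x'\}$, and let $p$ be uniform on $\{x,x'\}\times\{0,1\}$. If $k$ opponents predict 1 at one of these points, predicting 1 there earns $\frac1{4(k+1)}$ and predicting 0 earns $\frac1{4(n-k)}$. So the state with $\lfloor n/2\rfloor$ providers on pattern $11$ and the rest on pattern $00$ is a PNE. Against $n-1$ copies of pattern $01$, every best response has pattern $10$. Thus statement 2 fails. ∎

### Theorem 1 (Threshold best responses)

Let $\tau_1\le\dots\le\tau_n$. A positive user has at least $j$ correct providers exactly when $x>\tau_j$. A negative user has at least $n+1-j$ exactly when $x\le\tau_j$. Therefore

$$\Phi_p(\tau_1,\dots,\tau_n)=\sum_jG_j(\tau_j)\le\sum_j\max G_j.\tag{3}$$

For $j<l$, the function $G_l-G_j$ is nondecreasing: it puts a negative coefficient on $p(y=1,x>\tau)$ and a positive one on $p(y=0,x\le\tau)$. So, for any tuple $(\theta_j)$, transposing an out-of-order pair cannot decrease $\sum_jG_j(\theta_j)$. Neither can sorting the tuple.

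It follows that every tuple with $\theta_j\in T_j$ attains the bound in (3), and so is a PNE. Part 3 now follows from (3) and $\mathcal E(p)=\operatorname{argmax}\Phi_p$. Parts 1 and 2 follow from Theorem 2, since thresholds have VC dimension at most one. ∎

### Corollaries 1 and 2 (MLR and sampling)

For $\tau<\tau'$,

$$G_j(\tau')-G_j(\tau)=\mathbb E_p\left[\mathbb 1\{y=0,\ \tau<x\le\tau'\}\left(\frac1{n+1-j}-\frac{\rho(x)}j\right)\right].$$

The last factor is positive while $\rho(x)<j/(n+1-j)$ and negative once $\rho(x)$ exceeds this value. This gives Corollary 1. It also shows that in both cases of Corollary 2(1), the sets $T_j$ are the same for all providers. By Theorem 1 so are the sets $\mathcal E(p_i)$, and Proposition 1(2) applies.

For Corollary 2(2), put $\xi=\sqrt{\ln(2n/\delta)/(2m)}$. An empirical distribution function is uniformly within $\xi$ of the true one, except with probability $2e^{-2m\xi^2}=\delta/n$ (Massart, 1990). Apply this to the variable $\arctan x+4y$. With probability at least $1-\delta$, every $p_i$ is within $2\xi$ of $p$ on all sets $J\times\{y\}$ with $J$ an interval.

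For each label, the integrand of (1) takes values in $[0,1]$ and its superlevel sets are intervals. Integrating over levels gives $|\mu_{p_i}-\mu_p|\le4\xi$ at all states. Each move is therefore an $8\xi$-best response under $p$, and Proposition 1(1) applies. ∎

### Theorem 3 (PPAD-completeness)

**Notation.** Number the distinct feature values $1,\dots,M$ in increasing order, so that thresholds lie in $\{0,\dots,M\}$. Let $K(x)=|\{l:\tau_l<x\}|$ count the providers predicting 1 at $x$, and let $k_{-i}(x)$ be the same count without $i$.

Suppose sample $i$ has $\alpha_{i,x}$ positive and $\beta_{i,x}$ negative examples at $x$. Up to a positive factor and a term independent of $\tau_i$, provider $i$ earns

$$\sum_{x>\tau_i}\Delta_{i,x}(k_{-i}(x)),\qquad \Delta_{i,x}(k)=\frac{\alpha_{i,x}}{k+1}-\frac{\beta_{i,x}}{n-k}.\tag{4}$$

Each $\Delta_{i,x}$ is nonincreasing on $\{0,\dots,n-1\}$.

#### Step 1: Existence and membership

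In a polymatrix game, each payoff is a sum of terms that involve the player and at most one other player. Such a game with rational payoffs has a rational mixed equilibrium, and computing one exactly is in PPAD (Etessami and Yannakakis, 2010).

Define a polymatrix game as follows. For each $x\in[M]$ and $k\in[n-1]$, an auxiliary player chooses $q_{x,k}\in\{0,1\}$ and earns $q_{x,k}(K(x)-k)$. Provider $i$ chooses $\tau_i$ and earns $\sum_{x>\tau_i}\pi_{i,x}$, where

$$\pi_{i,x}=\Delta_{i,x}(0)-\sum_{k=1}^{n-1}q_{x,k}\big(\Delta_{i,x}(k-1)-\Delta_{i,x}(k)\big).$$

Take a mixed equilibrium, and denote expectations by bars. It defines a flow: each provider sends one unit to the thresholds in its support, and all flow continues along the path $0\to1\to\dots\to M$. The arc from $x-1$ to $x$ carries $\bar K(x)$.

By flow integrality, we can find in polynomial time an integral flow in the same network with this arc's value between $\lfloor\bar K(x)\rfloor$ and $\lceil\bar K(x)\rceil$. It gives each provider one threshold from its support, with $|K(x)-\bar K(x)|<1$ for all $x$. We claim that this state is a PNE of the market.

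For $k\le K(x)-1$ we have $k<\bar K(x)$, so $\bar q_{x,k}=1$. Similarly, $\bar q_{x,k}=0$ for $k\ge K(x)+1$. Hence

$$\Delta_{i,x}(K(x))\le\bar\pi_{i,x}\le\Delta_{i,x}(K(x)-1),$$

each inequality holding whenever its argument lies in $\{0,\dots,n-1\}$.

Lowering $\tau_i$ across a set of points gains $\sum\Delta_{i,x}(K(x))\le\sum\bar\pi_{i,x}\le0$. Raising it loses $\sum\Delta_{i,x}(K(x)-1)\ge\sum\bar\pi_{i,x}\ge0$. In both cases the last inequality holds because $\tau_i$ is optimal in the polymatrix equilibrium. This proves the claim.

#### Step 2: Markets simulate linear games

A *linear game* has $N$ players with thresholds in $\{0,\dots,M\}$ and payoffs

$$\sum_{x>\tau_i}\big(c_{i,x}-w_{i,x}k_{-i}(x)\big),$$

where $c_{i,x}$ and $w_{i,x}\ge0$ are integers given in unary.

**Lemma 2.** *Fix $\gamma>0$. From a linear game one can build, in polynomial time, a market satisfying the restrictions of Theorem 3. Its providers are the original players and some extra providers with default thresholds, and:*

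1. *In every PNE, the extra providers are at their defaults.*
2. *Whenever they are at their defaults, each default is a unique best response, and every strict preference of an original player between two thresholds in the linear game also holds in the market.*

*Proof.* We modify the game in three stages, dropping subscripts where convenient.

*Positive slopes.* Replace $(c,w)$ by $(MNc,\ MNw+1)$. This multiplies each payoff difference by $MN$ and then perturbs it by at most $M(N-1)$. Strict preferences survive, and now $w\ge1$.

*Increasing ratios.* Let $B=2\max|c|+1$. For each $j\in[M-1]$, add $B$ *spacers* with default $j$, and let $N$ now denote the enlarged number of players. A spacer with default $j$ has $w=1$, with $c_x=x-M-1$ for $x\le j$ and $c_x=N+x$ for $x>j$. Its default is strictly dominant.

At their defaults, the spacers add $B(x-1)$ to the count at $x$. Cancel this for each original player by adding $w_{i,x}B(x-1)$ to $c_{i,x}$. By the choice of $B$, the ratio $t_{i,x}=c_{i,x}/w_{i,x}$ is now strictly increasing in $x$ for every player.

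*Anchors and samples.* Let $C$ be the maximum of all current $|c|$ and $w$, and set

$$D=C+N+M^2,\quad E=D+M+1,\quad Q=\max\{2MCN,\lceil1/\gamma\rceil\},\quad L=10EQ.$$

Add $L$ *positive anchors* with default $0$, $w=1$ and $c_x=D+x$. Add $L$ *negative anchors* with default $M$, $w=1$ and $c_x=x-E$. There are now $n=N+2L$ providers, and all have strictly increasing $t=c/w$ with $|t|\le E-1$. Give each provider the sample with counts

$$\alpha_x=w_x(L+1)+c_x,\qquad\beta_x=w_x(L+N)-c_x.$$

These are positive integers of polynomial magnitude. Since $\alpha_x+\beta_x=w_x(n+1)$, the gain in (4) is

$$\Delta_x(k)=\omega(k)\big(c_x-w_x(k-L)\big),\qquad\omega(k)=\frac{n+1}{(k+1)(n-k)}.\tag{5}$$

Any two numbers in $W=[L-E,L+2E]$ are within a factor $1+\frac1{3Q}$ of each other, and $(1+\frac1{3Q})^2\le1+\frac1Q$. The ratio $\rho=(L+1+t)/(L+N-t)$ is strictly increasing in $x$, and its numerator and denominator lie in $W$. So the restrictions of Theorem 3 hold. Likewise, $k+1$ and $n-k$ lie in $W$ when $|k-L|\le E$. After rescaling all payoffs by a constant, we may assume

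$$1\le\omega(k)\le1+1/Q\quad\text{whenever }|k-L|\le E.\tag{6}$$

*Proof of part 2.* Suppose the anchors are at their defaults. Every provider then sees $-1\le k-L\le N$ at every point. So (5) is positive for positive anchors and negative for negative anchors, and their defaults are unique best responses.

For any other provider, $k-L$ is its count in the linear game with spacers. By (5) and (6), its payoff differences in the market and in that game differ by at most $MCN/Q\le1/2$. The latter differences are integers, so strict preferences survive. This covers the spacers, and it covers the original players once the spacers are at their defaults.

*Proof of part 1.* Fix a PNE. By the previous paragraph, it suffices to show that the anchors are at their defaults. We first show that

$$L-E+1\le K(1)\le\dots\le K(M)\le L+E.\tag{7}$$

A provider with the largest threshold $\tau<M$ sees $k=K(M)-1$ at the point $\tau+1$. It does not gain by raising its threshold by one, so $k-L\le t\le E-1$. A provider with the smallest threshold $\tau>0$ sees $k=K(1)$ at the point $\tau$. It does not gain by lowering its threshold by one, so $k-L\ge t\ge1-E$. If either provider does not exist, the corresponding bound is trivial. This proves (7), so (6) applies to every count.

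Suppose a negative anchor has threshold $\tau<M$. It does not gain by raising it by one, so $K(\tau+1)-1-L\le M-E=-D-1$. Hence

$$K(1)\le L-D.\tag{8}$$

Suppose next that a positive anchor has threshold $\tau>0$. It does not gain by lowering it by one, so $K(\tau)\ge L+D+\tau>L+N$. Some negative anchor then predicts 1 at $\tau$, and (8) holds. Let the positive anchor move to $0$. By (8), it gains more than $2D$ at the point 1. By (6) and (7), it loses at most $2M$ at each other point. Since $D\ge M^2$, the move is profitable, a contradiction.

So all positive anchors are at $0$, and $K(1)\ge L$. Then (8) fails, so all negative anchors are at $M$. ∎

#### Step 3: Linear games simulate circuits

*Switches.* A *switch* $i$ is a player specified by an interval $I_i\subseteq[M]$, a set $J_i\subseteq I_i$ and an odd integer $e_i$. It is *on* at threshold $\min I_i-1$ and *off* at threshold $\max I_i$. Let $\lambda(x)$ count the switches that are on and whose interval contains $x$, and let $\lambda_{-i}(x)$ exclude $i$. Let $o(x)$ count the switches whose interval lies entirely to the left of $x$.

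Give switch $i$ the payoff $F_i(\tau)-2\sum_{x\in J_i,\,x>\tau}k_{-i}(x)$, where

$$F_i(\text{off})=0,\qquad F_i(\text{on})=e_i+2\sum_{x\in J_i}o(x),\qquad F_i=-1\text{ elsewhere}.$$

Up to a constant, this is a linear-game payoff with $c_{i,x}=F_i(x-1)-F_i(x)$. Off pays $0$, so it strictly dominates every threshold other than on and off. When all switches are on or off, $k_{-i}=\lambda_{-i}+o$ on $I_i$. The advantage of on over off is then

$$e_i-2\sum_{x\in J_i}\lambda_{-i}(x),\tag{9}$$

which is never zero.

*Layout.* Suppose we are given nodes $v\in[r]$, each with a set $\mathrm{In}(v)$ of one or two other nodes and a level $\nu_v\in\{0,1\}$. Take $M=4r$, and group the points into pairs $P_\sigma=\{2\sigma-1,2\sigma\}$ for $\sigma\in[2r]$.

Node $v$ gets three switches with interval $I_v=\{2v,\dots,2(r+v)-1\}$. Let $s_v$ be the number of them that are on. The interval $I_v$ splits exactly two pairs, $P_v$ and $P_{r+v}$, and we say that $v$ *owns* them. Every pair has exactly one owner. Its point in the owner's interval is called *inner*, and the other point *outer*.

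Each pair gets $R=3r$ switches called *balancers*. Their interval is the pair, $J$ consists of its outer point, and $e=2R-1$.

For $u\ne v$, the interval $I_v$ contains a pair owned by $u$: it contains $P_u$ if $u>v$, and $P_{r+u}$ if $u<v$. Let $x_{uv}$ be the inner point of that pair. The switches of node $v$ have

$$J=\{x_{uv}:u\in\mathrm{In}(v)\},\qquad e=2\big(R\,|\mathrm{In}(v)|+\nu_v\big)+1.$$

*Equilibria.* By (9), a balancer prefers on exactly when $\lambda_{-i}\le R-1$ at its outer point. Node switches contribute between $0$ and $R$ there. If $\lambda>R$ at that point, some balancer is on and prefers off. If $\lambda<R$, some balancer is off and prefers on. So in a PNE, $\lambda=R$ at every outer point.

Only the owner's switches distinguish the two points of a pair, so $\lambda(x_{uv})=R+s_u$. A switch of $v$ sees $R+s_u$ at $x_{uv}$ if it is off, and $R+s_u-1$ if it is on. By (9), every PNE therefore satisfies

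$$\sum_{u\in\mathrm{In}(v)}s_u\le\nu_v\ \Rightarrow\ s_v=3,\qquad\sum_{u\in\mathrm{In}(v)}s_u>\nu_v+|\mathrm{In}(v)|\ \Rightarrow\ s_v=0.\tag{10}$$

*Gates.* A Pure-Circuit instance consists of gates, each on three distinct nodes, such that every node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes, subject to two rules:

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.

This problem is PPAD-complete (Deligkas et al., 2022, Thm. 2.1). We read $s_v=0$ as 0, $s_v=3$ as 1, and other values as $\bot$.

For a NOR gate with inputs $u,u'$ and output $v$, set $\mathrm{In}(v)=\{u,u'\}$ and $\nu_v=0$. Its rule follows directly from (10).

For a PURIFY gate with input $u$ and outputs $v,v'$, add a node $z$ with $\mathrm{In}(z)=\{u\}$ and $\nu_z=0$. Set $\mathrm{In}(v)=\mathrm{In}(v')=\{z\}$, with $\nu_v=0$ and $\nu_{v'}=1$. By (10):

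- If $s_u=0$, then $s_z=3$, so $s_v=s_{v'}=0$.
- If $s_u=3$, then $s_z=0$, so $s_v=s_{v'}=3$.
- In every case, either $s_z\le1$ and $s_{v'}=3$, or $s_z\ge2$ and $s_v=0$.

Thus every PNE of this linear game solves the instance. The game has polynomially many players and polynomially bounded coefficients. By Lemma 2, every PNE of the resulting market restricts to a PNE of the linear game. This proves hardness and completes the proof of Theorem 3. ∎

### Proposition 2 (Cycling)

Use the layout of Step 3 with $r=3$, all levels $0$, and

$$\mathrm{In}(1)=\{3\},\qquad\mathrm{In}(2)=\{1\},\qquad\mathrm{In}(3)=\{2\},$$

and apply Lemma 2. Start with all switches off and all extra providers at their defaults. Order the balancers first, followed by the switches of nodes 1, 2 and 3, and then the extra providers. By Lemma 2(2), the extra providers never move, best responses are unique, and the switches follow (9).

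In a PNE, if some $s_u\neq1$, then (10) forces the subsequent values to alternate between $0$ and $3$ around a cycle of length three. This is impossible, so every PNE has $s=(1,1,1)$.

Consider any round. Once the balancers have moved, $\lambda=R$ at every outer point. Indeed, while $\lambda<R$ every moving balancer ends on, while $\lambda>R$ every moving balancer ends off, and at $\lambda=R$ none changes.

Next, when the switches of a node $v$ with input $u$ begin to move, $\lambda(x_{uv})=R+s_u$ for the current $s_u$. For $v=1$, no switch has moved since the balancers. For $v=2$, only those of node 1 have. For $v=3$, the point $x_{23}=9$ lies outside $I_1=\{2,\dots,7\}$. So if $s_u=1$ at that moment, (9) shows that no switch of $v$ changes.

Suppose a round ends with $s=(1,1,1)$. Nodes 2 and 3 saw input value 1, so they did not change. Then node 1 also saw input value 1 and did not change. Hence the round began with $s=(1,1,1)$.

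Since we start from $(0,0,0)$, no round ends in a PNE. No PNE is visited during a round either, because best responses are unique and it would persist until the round ends. ∎
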